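# Sharp Bounds for the Failure of Ohtsuka's Independence Condition for Riesz Kernels

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Let $K$ be a compact set in $\mathbb R^d$ and let $G(x,y)=|x-y|^{\alpha-d}$, $0<\alpha<d$, be the Riesz kernel of order $\alpha$. We write $G\mu$ for the potential of a measure $\mu$, $S\mu$ for its support, $(\mu,\nu)$ for the mutual energy and $\langle h,\mu\rangle$ for $\int h\,d\mu$. Let $E_K$ be the cone of non-negative measures on $K$ of finite energy. We are given continuous functions $g=(g_1,\dots,g_n)$ on $K$, $n\ge2$, and a real upper semicontinuous function $f$ which is summable for all $\mu\in E_K$. The conditional Gauss variational problem asks for

$$V(z)=\inf\{I(\mu);\ \mu\in E_K,\ A\mu=z\},$$

where

$$I(\mu)=(\mu,\mu)-2\langle f,\mu\rangle,\qquad A\mu=(\langle g_1,\mu\rangle,\dots,\langle g_n,\mu\rangle).$$

Let $D$ be the interior of $A(E_K)$ with the origin removed. For each $z\in D$ there is exactly one optimal measure $\mu_z$.

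Following M. Ohtsuka [12], $\{g_k\}$ is called $\mu$-independent if there are measures $0\le\mu_k\le\mu$, $k=1,\dots,n$, with $\det(\langle g_j,\mu_k\rangle)\ne0$. M. Yamasaki [16] showed that this condition at the optimal measure makes the Lagrange multiplier unique (Theorem 13), and he based on it his formula for the directional derivatives of $V$ (Theorems 20–22). He also showed that some feasible measure satisfies it at every interior point (Theorem 5). The optimal measure need not. One may hope to improve these results by proving that their hypothesis holds for most $z$, and our purpose is to find how far this is possible. Put

$$Z=\{z\in D;\ \{g_k\}\text{ is not }\mu_z\text{-independent}\},$$

and let $\Sigma$ be the closure in $D$ of the set of points at which $V$ is not differentiable. We shall see that $\Sigma\subset Z$. Our upper bounds are proved for $Z$ and our lower bounds for $\Sigma$.

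(i) Let $\alpha\le3$ and $n=2$, and let $g$ be Hölder continuous of exponent $\gamma\le1$. Then $Z$ has area zero if $\gamma\ge\alpha/3$, while for every $\gamma<\alpha/3$ there are data for which $\Sigma$ has positive area. For $\gamma<\alpha$, the supremum over all such data of the Hausdorff dimension of $Z$, and also of $\Sigma$, is

$$\min\Big\{2,\ \frac{\alpha+\gamma}{2\gamma}\Big\}.$$

For the Newtonian kernel the critical exponent is thus $2/3$, and Lipschitz constraints give the dimension $3/2$.

(ii) Let $\alpha\le3$ and let $n$ be arbitrary. Then $Z$ is nowhere dense, so that $V$ has a locally Lipschitz gradient on a dense open subset of $D$. If the $g_k$ extend to continuous functions in the Sobolev space $H^{\alpha/2}$, then $Z$ has measure zero. On the other hand, $\Sigma$ may have positive measure if $H^{\alpha/2}$ is replaced by $H^r$ with $r<\alpha/2$, or by the Hölder class of an exponent $\gamma<\alpha/3$.

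(iii) If $\alpha>3$, then $\Sigma$ may have interior points even when $g$ is real analytic.

For $n\ge3$ we do not decide whether $Z$ is always a null set when $g$ is Hölder continuous of an exponent $\gamma$ with $\alpha/3\le\gamma\le\min\{1,\alpha/2\}$.

We know of no earlier estimate of the size of $Z$. For smooth programs in finitely many variables, J. E. Spingarn and R. T. Rockafellar [13] derived the generic independence of the constraints from Sard's theorem, and our Cantor examples are in the spirit of H. Whitney's [14]. The generic regularity theorems of G. Colombo and A. Figalli [5] concern a different question, the structure of the equilibrium measure in a smooth external field. The closest result known to us is that of D. Chafaï, R. W. Matzke, E. B. Saff, M. Q. H. Vu and R. S. Womersley [4]. They showed that in a $C^2$ radial field the equilibrium measure can be supported by a sphere when $\alpha>3$, but not when $\alpha\le3$. The example for (iii) is built on this phenomenon. Assertions (i) and (ii) require neither symmetry nor smoothness.

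Preliminaries are collected in §2. The upper bounds are proved in §3 and §4. In §5 we give a method of prescribing optimal measures and deduce (iii). The lower bounds in (i) and (ii) are proved in §6.

## §2. The independence condition

Put $s=\alpha/2$ and $\|\mu\|=(\mu,\mu)^{1/2}$. Constants $C$ may change from line to line. Let $\mathcal E$ be the space of distributions in $H^{-s}(\mathbb R^d)$ supported by $K$. The energy is a constant multiple of $\int|\xi|^{-\alpha}|\hat\sigma(\xi)|^2d\xi$ (cf. [7]). Since $\alpha<d$, it defines on $\mathcal E$ a Hilbert norm equivalent to that of $H^{-s}$. The positive cone of $\mathcal E$ is $E_K$.

The kernel is strictly positive definite and has a positive lower bound on $K\times K$. Hence Theorems 12, 15, 16, 23 and 24 of [16] apply, and they give

PROPOSITION 1. *The function $V$ is convex, and it is finite on $D$. Each $z\in D$ has a unique optimal measure $\mu_z$. A measure $\mu\in E_K$ with $A\mu=z$ equals $\mu_z$ if and only if there is $w\in\mathbb R^n$ such that*

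$$G\mu-f\ge w\cdot g\ \text{ nearly everywhere on }K,\qquad G\mu-f\le w\cdot g\ \text{ on }S\mu. \tag{1}$$

*These vectors $w$, the multipliers at $z$, form the subdifferential of $V/2$ at $z$.*

In particular the multipliers are locally bounded on $D$. So are $\mu_z(K)$ and $\|\mu_z\|$, because $\|\mu\|^2\ge C^{-1}\mu(K)^2$ and $f$ is bounded above. Integration of (1) gives

$$(\mu_z,\nu)-\langle f,\nu\rangle\ge w\cdot A\nu\quad(\nu\in E_K),\qquad\text{with equality if }S\nu\subset S\mu_z. \tag{2}$$

LEMMA 1. *If $w,w'$ are multipliers at $z,z'\in D$, then*

$$\|\mu_z-\mu_{z'}\|^2\le(z-z')\cdot(w-w'). \tag{3}$$

*If $z'=\lambda z$ with $\lambda>0$, then*

$$\|\mu_z-\mu_{z'}\|\le|\lambda-1|\,\|\mu_z\|. \tag{4}$$

PROOF. By (2),

$$(\mu_z,\nu-\mu_z)-\langle f,\nu-\mu_z\rangle\ge w\cdot(A\nu-z).$$

Take $\nu=\mu_{z'}$, interchange $z$ and $z'$, and add the two inequalities. This gives (3). If $z'=\lambda z$, take $\nu=\mu_{z'}/\lambda$ at $z$ and $\nu=\lambda\mu_z$ at $z'$. Adding $\lambda$ times the first inequality to the second, we get $(\mu_{z'}-\mu_z,\ \lambda\mu_z-\mu_{z'})\ge0$. Thus $\|\mu_{z'}-\mu_z\|^2\le(\lambda-1)(\mu_{z'}-\mu_z,\mu_z)$, and (4) follows.

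By (3), $z\mapsto\mu_z$ is continuous in $\mathcal E$. The masses being locally bounded, it is also vaguely continuous.

LEMMA 2. *A point $z\in D$ belongs to $Z$ if and only if $e\cdot g=0$ on $S\mu_z$ for some $e\ne0$. The set $Z$ is closed in $D$, and $V$ has a locally Lipschitz gradient on $D\setminus Z$. In particular $\Sigma\subset Z$.*

PROOF. If such an $e$ exists, then $e\cdot A\nu=0$ whenever $0\le\nu\le\mu_z$, so that $z\in Z$. Otherwise there are points $x_1,\dots,x_n\in S\mu_z$ at which the values of $g$ are linearly independent. Choose continuous functions $0\le\chi_k\le1$ with $\chi_k(x_k)=1$ and with small disjoint supports. The vectors $A(\chi_k\mu_z)$ then form a basis of $\mathbb R^n$. By vague continuity, the vectors $A(\chi_k\mu_{z'})$ form a basis, with uniformly bounded inverse matrix, for all $z'$ near $z$. Hence a neighborhood of $z$ does not meet $Z$.

For such $z'$ and small $y$, we can write $y=A\nu$ with $\nu=\sum t_k\chi_k\mu_{z'}$ and $|t_k|\le C|y|$. Then

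$$V(z'+y)+V(z'-y)-2V(z')\le I(\mu_{z'}+\nu)+I(\mu_{z'}-\nu)-2I(\mu_{z'})=2\|\nu\|^2\le C|y|^2.$$

A convex function with this property has a Lipschitz gradient near $z$.

REMARK 1. Since $z\ne0$, one of the vectors of the above basis can be replaced by $z$. We may therefore replace the corresponding $\chi_k$ by $1-\sum_{j\ne k}\chi_j$. The measures $\chi_j\mu_{z'}$ then add up to $\mu_{z'}$, and their determinant stays away from zero. Thus $D\setminus Z$ is exactly the set of points of $D$ which are $x$-regular for all $x\neq0$ in the sense of [16, §10].

## §3. Hölder continuous constraints

In this section $n=2$, $\alpha\le3$ and $g\in C^\gamma(K)$ with $0<\gamma\le1$, where $C^1$ is understood as the Lipschitz class. Our assertions are local in $D$, and $0\notin D$. After a linear change of $g$, it is therefore enough to study $Z$ in a set

$$W=\{(c,ct);\ 1\le c\le c^*,\ t\in J\}\subset D,$$

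where $J$ is a compact interval of length at most 1. Write $\mu_{c,t}$ for $\mu_{(c,ct)}$, and let $Z'$ be the set of $(c,t)$ with $(c,ct)\in Z\cap W$. If $(c,t)\in Z'$, the vector $e$ of Lemma 2 is orthogonal to $(c,ct)$, so that

$$g_2=tg_1\quad\text{on }S\mu_{c,t}. \tag{5}$$

LEMMA 3. *There are a finite measure $\varpi$ on $\mathbb R$ and functions $\chi_{t,\varepsilon}\in C_c^\infty(\mathbb R^d)$, $t\in J$, $0<\varepsilon\le1$, such that*

$$\|\chi_{t,\varepsilon}\|_{L^2}\le C,\qquad\|\chi_{t,\varepsilon}\|_{H^s}^2\le C\varepsilon^{-\alpha/\gamma}\,\varpi\big((t-\varepsilon/2,\ t+\varepsilon/2)\big), \tag{6}$$

$$\langle\chi_{t,\varepsilon},\ \mu_{c,t}-\mu_{c',t'}\rangle\ge1\quad\text{if }(c,t),(c',t')\in Z'\text{ and }|t-t'|\ge\varepsilon. \tag{7}$$

PROOF. Extend $g$ to a compactly supported function in $C^\gamma(\mathbb R^d)$. Choose $a>0$ with $4a\mu_z(K)\le1$ for all $z\in W$. Take $\zeta\in C_c^\infty(\{g_1>a\})$ with $\zeta\ge0$ and $\zeta\ge2(g_1-2a)$. Then $\langle\zeta,\mu_{c,t}\rangle\ge2c-1\ge1$.

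The function $\tau=g_2/\max(g_1,a)$ belongs to $C^\gamma(\mathbb R^d)$. By (5), it equals $t$ on $S\mu_{c,t}\cap\operatorname{supp}\zeta$ when $(c,t)\in Z'$. Let $\varpi$ be the image under $\tau$ of Lebesgue measure on $\operatorname{supp}\zeta$.

Mollify $\tau$ at the scale $\delta=c_0\varepsilon^{1/\gamma}$, with $c_0\le1$ a small constant. The resulting function $\tau_\delta$ satisfies

$$|\tau_\delta-\tau|\le\varepsilon/8,\qquad|\partial^\kappa\tau_\delta|\le C\varepsilon\delta^{-|\kappa|}\quad(|\kappa|=1,2).$$

Take $\phi\in C_c^\infty(-1/4,1/4)$ equal to 1 on $[-1/8,1/8]$, and put

$$\chi_{t,\varepsilon}=\zeta\cdot\phi\big((\tau_\delta-t)/\varepsilon\big).$$

This function equals $\zeta$ where $\tau=t$, and its support lies in $\operatorname{supp}\zeta\cap\{|\tau-t|<\varepsilon/2\}$. Hence (7) holds. Its derivatives of order $j\le2$ are bounded by $C\delta^{-j}$, so interpolation between $L^2$ and $H^2$ gives (6).

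We can now prove

THEOREM 1. *Let $n=2$, $\alpha\le3$, $0<\gamma\le1$ and $g\in C^\gamma(K)$. Then every compact subset of $Z$ has upper box dimension at most $\max\{1,(\alpha+\gamma)/(2\gamma)\}$. If $\gamma\ge\alpha/3$, then $Z$ has area zero.*

PROOF. Fix $c\in[1,c^*]$. Choose a multiplier $w(t)$ at $(c,ct)$ for each $t\in J$, and put $p(t)=t+cw_2(t)$. This function is bounded uniformly in $c$. For $t<t'$, (3) shows that $p(t')-p(t)\ge t'-t$. Combining (3) with (4), we obtain

$$\|\mu_{c',t}-\mu_{c'',t'}\|^2\le C(t'-t)\big(p(t')-p(t)\big)\quad\text{if }c\le c',c''\le\min\{c^*,\ c+t'-t\}. \tag{8}$$

Let $0<\eta\le1$, and let $T$ be the set of $t$ such that $(c',t)\in Z'$ for some $c'\in[c,c+\eta]$. Denote by $N(\varepsilon)$ the largest number of points of $T$ at mutual distances at least $\varepsilon$. Let $\eta\le\varepsilon\le1$, and let $t_1<\dots<t_{N(\varepsilon)}$ be such points. Call an index $i<N(\varepsilon)$ short if $t_{i+1}-t_i<2\varepsilon$. For a short index, (6), (7) and (8) give

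$$1\le C\varepsilon^{-\beta}\,\varpi\big((t_i-\varepsilon/2,\ t_i+\varepsilon/2)\big)^{1/2}\big(p(t_{i+1})-p(t_i)\big)^{1/2},\qquad\beta=\frac{\alpha-\gamma}{2\gamma}.$$

The intervals here are disjoint, and $p$ is increasing and bounded. By the Schwarz inequality there are at most $C\varepsilon^{-\beta}$ short indices. The points with the remaining indices are at mutual distances at least $2\varepsilon$. Thus

$$N(\varepsilon)\le N(2\varepsilon)+C\varepsilon^{-\beta}.$$

Iteration yields $N(\eta)\le C\eta^{-\beta}$ if $\beta>0$, and $N(\eta)\le C\log(2/\eta)$ otherwise. The constants do not depend on $c$, and $[1,c^*]$ is covered by $C/\eta$ intervals of length $\eta$. This proves the first assertion.

For the second assertion we may suppose that $\gamma=\alpha/3$. By Fubini's theorem it suffices to show that $T_c=\{t;\ (c,t)\in Z'\}$ is a null set for each $c$. By (8), $\mu_{c,t}=\Psi(p(t))$ with a Lipschitz map $\Psi$, which we extend to $\mathbb R$. Rademacher's theorem holds for maps with values in a Hilbert space [2]. Since $p$ is differentiable almost everywhere and $p^{-1}$ is Lipschitz, $t\mapsto\mu_{c,t}$ is differentiable almost everywhere.

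Suppose that $T_c$ has positive measure. Then it contains a non-isolated point $t$ at which this map is differentiable and $\varpi((t-\varepsilon,t+\varepsilon))=O(\varepsilon)$. Let $t_j\in T_c$ tend to $t$ from one side, and put $\varepsilon_j=|t_j-t|>0$. By (6), the functions $\varepsilon_j\chi_{t,\varepsilon_j}$ are bounded in $H^s$ and tend to 0 in $L^2$. Hence they tend to 0 weakly in $H^s$. The quotients $(\mu_{c,t}-\mu_{c,t_j})/\varepsilon_j$ converge strongly in $H^{-s}$. The pairing of the two sequences therefore tends to 0, contrary to (7).

## §4. Continuous constraints

We now allow any $n$. Elements of $H^r$ are taken in their quasicontinuous representatives, and "$r$-q.e." refers to the capacity associated with $H^r$. We shall use the following theorem of Yu. V. Netrusov ([11]; [1, Theorem 10.1.1]).

PROPOSITION 2. *Let $S\subset\mathbb R^d$ be compact and let $u\in H^s$. Suppose that $\partial^\kappa u=0$ $(s-|\kappa|)$-q.e. on $S$ for every multi-index $\kappa$ with $|\kappa|<s$. Then $u$ is a limit in $H^s$ of functions in $C_c^\infty(\mathbb R^d\setminus S)$.*

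The next lemma is only a tool, and we claim no novelty for it. For $\alpha\le2$ it goes back to J. Deny [6]. The bound $s=3/2$ is familiar from the theory of truncation in $H^s$ [3].

LEMMA 4. *Let $\alpha\le3$ and let $S\subset K$ be compact. If $\sigma\in\mathcal E$ is supported by $S$ and $(\sigma,\nu)=0$ for all $\nu\in E_S$, then $\sigma=0$.*

PROOF. By the Hahn–Banach theorem there is $u\in H^s$ with $\langle u,\rho\rangle=(\sigma,\rho)$ for all $\rho\in\mathcal E$. The assumption means that $u=0$ $s$-q.e. on $S$. If Proposition 2 applies, then $\|\sigma\|^2=\langle u,\sigma\rangle=0$. It remains to show that $\nabla u=0$ $(s-1)$-q.e. on $S$ when $1<s\le3/2$.

Suppose not, and write $k_a(x)=|x|^{a-d}$. Then there is a non-zero measure $\nu\ge0$ on $S$, of finite energy for the kernel $k_{2s-2}$, such that $\nabla u\ne0$ $\nu$-a.e. Since $\nu\in E_S$, we have $u=0$ $\nu$-a.e.

Write $u=\sum\phi_j$ with $\phi_j\in C_c^\infty$ and $\sum\|\phi_j\|_{H^s}<\infty$. Then $\phi_j=k_s*h_j$ with $\sum\|h_j\|_{L^2}<\infty$. Put $P_j=k_{s-1}*|h_j|$. As $k_{s-1}*\nu\in L^2$, we have $\sum\langle P_j,\nu\rangle<\infty$. The inequality $|k_s(x)-k_s(y)|\le C|x-y|(k_{s-1}(x)+k_{s-1}(y))$ gives

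$$|\phi_j(x)-\phi_j(y)|\le C|x-y|\big(P_j(x)+P_j(y)\big),\qquad|\nabla\phi_j|\le CP_j.$$

The series $\sum\phi_j$ and $\sum\nabla\phi_j$ converge $\nu$-a.e. to $u$ and $\nabla u$. By Egorov's theorem there is a compact set $S'$ with $\nu(S')>0$ on which $\sum P_j$ converges uniformly, $\sum\phi_j=0$ and $a=\sum\nabla\phi_j\ne0$. The function $a$ is continuous on $S'$.

Apply Taylor's formula to a partial sum, and the above inequalities to the remainder. This gives $a(x)\cdot(y-x)=o(|y-x|)$ uniformly for $x,y\in S'$. Hence $S'$ is covered by finitely many Lipschitz graphs and has finite $(d-1)$-dimensional Hausdorff measure. Such a set carries no non-zero measure of finite energy for $k_1$ [8, Theorem 8.7]. Since $2s-2\le1$, this is a contradiction.

The way in which we differentiate $\mu_z$ below follows F. Mignot's treatment of the obstacle problem [9].

THEOREM 2. *Let $\alpha\le3$. Then $Z$ is nowhere dense. If each $g_k$ is the restriction of a continuous function in $H^{\alpha/2}(\mathbb R^d)$, then $Z$ has Lebesgue measure zero.*

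PROOF. Apply Moreau's decomposition [10] to the lower semicontinuous hull of $V/2$. Every $y\in\mathbb R^n$ is uniquely a sum $z(y)+w(y)$, where $w(y)$ is a subgradient at $z(y)$, and both maps are Lipschitz. The set $Y=\{y;\ z(y)\in D\}$ is open and $z(Y)=D$. By (3), $\mu(y)=\mu_{z(y)}$ is a Lipschitz map of $Y$ into $\mathcal E$. It is therefore differentiable almost everywhere.

Let $y$ be a point at which $w$ and $\mu$ are differentiable and $z(y)\in Z$. We show that $\mu'(y)h=0$ for some $h\ne0$. If $w'(y)h=0$ for some $h\ne0$, this follows from (3). Otherwise $w'(y)$ is invertible. Put $S=S\mu(y)$, take $e$ as in Lemma 2, and let $h=w'(y)^{-1}e$ and $\sigma=\mu'(y)h$. For $\nu\in E_S$, (2) shows that

$$t\mapsto(\mu(y+th),\nu)-w(y+th)\cdot A\nu$$

has a minimum at $t=0$. Hence $(\sigma,\nu)=e\cdot A\nu=0$. For non-negative $\phi\in C_c^\infty(\mathbb R^d\setminus S)$, the function $\langle\phi,\mu(y+th)\rangle$ also has a minimum at $t=0$, so that $\langle\phi,\sigma\rangle=0$. Thus $\sigma$ is supported by $S$, and $\sigma=0$ by Lemma 4.

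Now let $\tilde g_1,\dots,\tilde g_n$ be continuous functions in $H^s$, and put $F(z)=(\langle\tilde g_k,\mu_z\rangle)_k$. The map $y\mapsto F(z(y))$ is Lipschitz on $Y$, and its Jacobian vanishes at almost every $y$ with $z(y)\in Z$. By the area formula, $F(Z)$ is a null set. If $\tilde g=g$ on $K$, then $F$ is the identity, and we obtain the second assertion.

In general, suppose that $Z$ contains a closed ball $B$ of radius $r$. Choose $\tilde g\in C_c^\infty$ so close to $g$ on $K$ that $|F(z)-z|\le r/2$ on $B$. By Brouwer's fixed point theorem, $F(B)$ contains the concentric ball of radius $r/2$. This is impossible. As $Z$ is closed in $D$, it is nowhere dense.

## §5. Prescribing optimal measures

All our examples come from one construction. Let $\tau$ be a continuous function on $K$ with image $T\subset[0,1]$. Suppose that for each $t\in T$ we are given measures $\lambda_t^1,\dots,\lambda_t^{n-1}\in E_K$ with the following properties.

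(A.1) They are linearly independent, supported by $\{\tau=t\}$, and vaguely continuous in $t$.

(A.2) The functions $U_k(x)=G\lambda^k_{\tau(x)}(x)$ are continuous on $K$.

(A.3) There is a convex function $\Phi$ on $\mathbb R$ such that

$$|G\lambda_t^k(x)-U_k(x)|\le\Phi(\tau(x))-\ell(\tau(x))$$

for all $k$, $x\in K$, $t\in T$ and all affine functions $\ell$ supporting $\Phi$ at $t$.

Property (A.3) persists when a convex function is added to $\Phi$. By adding $\sum2^{-j}|t-s_j|$, with $\{s_j\}$ dense in $T$, we can always make the corners of $\Phi$ dense in $T$. Put $L=(n-1)/\min_KU_1$ and

$$g_k=U_k\quad(k<n),\qquad g_n=\tau U_1,\qquad f=-L\,\Phi(\tau)\,U_1. \tag{9}$$

LEMMA 5. *Let $t_0\in T$ satisfy $\min T<t_0<\max T$. For the data (9), there are an open interval $J\ni t_0$ and a nonempty open set $O\subset\{y\in\mathbb R^{n-1};\ y_1>0\}$ such that $Z$ contains*

$$\{(y,\ ty_1);\ y\in O,\ t\in T\cap J\}. \tag{10}$$

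*If the corners of $\Phi$ are dense in $T$, then $\Sigma$ contains this set.*

*Suppose further that $K'\supset K$ is compact, that $g$ has an extension in $C^\gamma(K')$, and that the potentials $G\lambda_t^k$ are bounded in $C^\gamma(K')$. Then $f$ has an extension in $C^\gamma(K')$ for which the same conclusions hold for the problem on $K'$.*

PROOF. Let $a\in(0,1)^{n-1}$, $t\in T$ and $\mu=\sum a_k\lambda_t^k$, and let $\ell$ support $\Phi$ at $t$. By (A.3),

$$G\mu\ge\sum a_kU_k-LU_1\big(\Phi(\tau)-\ell(\tau)\big)\quad\text{on }K,$$

with equality on $\{\tau=t\}$. Therefore

$$G\mu-f\ge\sum a_kU_k+L\ell(\tau)U_1=w\cdot g\quad\text{on }K, \tag{11}$$

with equality on $S\mu$. Here $w$ is bounded uniformly in $a$, $t$ and $\ell$, and $w_n=L\ell'$. Moreover

$$A\mu=z(a,t)=(M_ta,\ t(M_ta)_1),$$

where $M_t=(\langle U_j,\lambda_t^k\rangle)$. This is the Gram matrix of the $\lambda_t^k$ in $\mathcal E$. It is invertible, has positive entries, and is continuous in $t$.

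Let $\min T<t<\max T$. The points $z(a,t)$ fill a relatively open subset of the hyperplane $z_n=tz_1$, and the convex set $A(E_K)$ has points on both sides of this hyperplane. Hence $z(a,t)\in D$. By Proposition 1, $\mu$ is optimal. Since $g_n=tg_1$ on $S\mu$, we have $z(a,t)\in Z$.

If $\Phi$ has a corner at $t$, then (11) provides two different multipliers, so that $V$ is not differentiable at $z(a,t)$. If the corners are dense in $T$, it follows by continuity that all these points belong to $\Sigma$. The continuity of $M_t^{-1}$ now gives $J$ and $O$.

Under the last assumption, $\tau=g_n/g_1$ and $f$ belong to $C^\gamma(K)$. Let $\Lambda$ be a common bound for the Hölder constants of $f$ on $K$ and of all the functions $G\mu-w\cdot g$ on $K'$. Extend $f$ by

$$f(x)=\max_{x'\in K}\big(f(x')-\Lambda|x-x'|^\gamma\big).$$

Then (11) holds on $K'$, and the preceding argument applies without change.

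THEOREM 3. *Let $\alpha>3$, $n\ge2$ and $K=\{1\le|x|\le2\}$. There are real analytic $g$ and $f$ for which $Z$ has interior points. With the same $g$ and a suitable Lipschitz function $f$, the set $\Sigma$ has interior points.*

PROOF. Put $\tau(x)=|x|-1$ and $r=1+t$. Let $\lambda_t^k$ be the image under $\eta\mapsto r\eta$ of the measure $r^{(d-\alpha)/2}(2+\eta_1)^{k-1}d\eta$ on the unit sphere. For $x=\rho\xi$ with $|\xi|=1$,

$$G\lambda_t^k(x)=\rho^{(\alpha-d)/2}\int\Big(|\xi-\eta|^2+\frac{(\rho-r)^2}{\rho r}\Big)^{(\alpha-d)/2}(2+\eta_1)^{k-1}d\eta.$$

By the Funk–Hecke formula, $U_k$ is $\rho^{(\alpha-d)/2}$ times a polynomial in $\xi$, and so it is real analytic. The mean value theorem gives

$$|G\lambda_t^k(x)-U_k(x)|\le C(\rho-r)^2\int|\xi-\eta|^{\alpha-d-2}d\eta.$$

The last integral is finite because $\alpha>3$. Thus (A.3) holds with $\Phi(t)=Ct^2$. Since $T=[0,1]$, the set (10) is open. We apply Lemma 5 first with this $\Phi$, and then with dense corners added.

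## §6. Lower bounds

Let $\alpha\le3$. The proof of Theorem 1 suggests how an extremal example should look. Measures belonging to different values of $t$ must have disjoint supports and yet nearly the same potential. We obtain this by interlacing sets with equal moments, chosen by a variant of Prouhet's rule of digit sums [15].

Fix integers $q\ge2$, $N$ and $b$ and a number $\varepsilon$ such that

$$q\text{ divides }N,\qquad b\ge2N,\qquad q\theta<\varepsilon\le1/q,\quad\text{where }\theta=q\,b^{d-\alpha}N^{-d}. \tag{12}$$

Constants may depend on these parameters.

Divide the grid $P=\{0,1/N,\dots,(N-1)/N\}^d$ into classes $P_0,\dots,P_{q-1}$ according to the residue of $N(p_1+\dots+p_d)$ modulo $q$. Each class has $m=N^d/q$ points, so that $\theta=b^{d-\alpha}/m$. The joint distribution of any $d-1$ coordinates is the same in all classes. Hence the uniform distributions on the classes have the same moments of all degrees less than $d$.

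Let $K_0$ be the set of sums $\sum_{i\ge1}b^{1-i}p^{(i)}$ with $p^{(i)}\in P$. A cube of level $j$ is a set

$$Q=x_Q+[0,b^{-j}]^d,\qquad x_Q=\sum_{i\le j}b^{1-i}p^{(i)}.$$

Its word is the sequence of the classes of $p^{(1)},\dots,p^{(j)}$. Since $b\ge2N$, these cubes form a nested family, and distinct cubes of level $j$ are at distance at least $b^{-j}$ in the maximum norm. Each point of $K_0$ thus has an infinite word.

For an infinite word $\omega=(\omega_1,\omega_2,\dots)$, let $\lambda_\omega$ be the distribution of $\sum b^{1-i}p^{(i)}$ when the $p^{(i)}$ are independent and uniform on $P_{\omega_i}$. All the $\lambda_\omega$ have the same moments of degrees less than $d$. A ball of radius $b^{-j}$ has $\lambda_\omega$-measure at most $Cm^{-j}$, and so

$$G\lambda_\omega\le C\sum_j\theta^j\le C\quad\text{on }\mathbb R^d. \tag{13}$$

LEMMA 6. *For every finite word $v$ there is a smooth function $u_v$ on $\mathbb R^d$ such that, if $v$ has length $j$,*

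$$|G\lambda_{v\omega}-u_v|\le C\theta^j,\qquad|\partial^\kappa(u_{vi}-u_v)|\le C\theta^jb^{j|\kappa|}\quad(|\kappa|\le2)$$

*on $\mathbb R^d$, for every infinite word $\omega$ and every letter $i$.*

PROOF. For a signed measure $\rho$, let $R_v\rho$ be the average, over the $m^j$ cubes $Q$ with word $v$, of the images of $\rho$ under $x\mapsto x_Q+b^{-j}x$. Then $R_v\lambda_\omega=\lambda_{v\omega}$, $R_{vi}=R_vR_i$, and

$$G(R_v\rho)(x)=\theta^j\sum_QG\rho\big(b^j(x-x_Q)\big). \tag{14}$$

Suppose that $\rho$ has compact support and bounded potential and annihilates all polynomials of degree less than $d$. Taylor's formula then gives $|G\rho(x)|\le C(1+|x|)^{\alpha-2d}$. The points $b^jx_Q$ are at mutual distances at least 1, and $2d-\alpha>d$. Hence the sum in (14) is bounded independently of $x$ and $v$. The bound depends only on the support, the total variation and the supremum of the potential of $\rho$.

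Choose $\varphi\in C_c^\infty(\mathbb R^d)$, not necessarily positive, with the same moments of degrees less than $d$ as the $\lambda_\omega$. Put $u_v=G(R_v\varphi)$. The first inequality follows by taking $\rho=\lambda_\omega-\varphi$ and using (13). The moments of $R_i\varphi$ of degrees less than $d$ are those of $R_i\lambda_\omega=\lambda_{i\omega}$, and hence those of $\varphi$. The second inequality follows by differentiating (14) for $\rho=R_i\varphi-\varphi$ and applying the same bound to $\partial^\kappa\rho$.

Next we define $T$. Put $l_j=\varepsilon^j(j+2)/(2j+2)$ and $J_\emptyset=[0,1]$. Given an interval $J_v$ of length $l_j$, place in it $q$ equally spaced closed intervals $J_{v0},\dots,J_{v,q-1}$ of length $l_{j+1}$, the first and the last containing its end points. Since $q\varepsilon\le1$, the gaps between them have length at least

$$\frac{\varepsilon^j}{2q(j+2)^2}. \tag{15}$$

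Let $T$ be the resulting Cantor set and $t(\omega)\in T$ the point with word $\omega$. By the mass distribution principle, every nonempty relatively open subset of $T$ has Hausdorff dimension $\log q/\log(1/\varepsilon)$. If $\varepsilon=1/q$, every such subset has positive length.

LEMMA 7. *Assume (12), and let $0<\gamma\le1$ satisfy $\varepsilon b^\gamma<1$. Then there are a closed ball $K'$ and $f,g\in C^\gamma(K')$ for which $\Sigma$ contains a set of the form (10). If $0<r\le2$ and $\varepsilon^2b^{2r-d}N^d<1$, then the $g_k$ are restrictions of continuous functions in $H^r$.*

PROOF. Let $e_1$ be the first unit vector and let $K$ be the union of the sets $K_0+2ke_1$, $1\le k\le n-1$. Put $\tau(x+2ke_1)=t(\omega)$ when $x\in K_0$ has the word $\omega$. Let $\lambda^k_{t(\omega)}$ be the translate of $\lambda_\omega$ by $2ke_1$. These measures have finite energy by (13), and (A.1) is clear.

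To verify (A.3), put

$$\Phi(t)=C_1\sum_{j\ge0}(j+2)^2(\theta/\varepsilon)^j\sum_{\xi}|t-\xi|,$$

where $\xi$ runs over the midpoints of the gaps of all the intervals $J_v$ with $v$ of length $j$. There are fewer than $q^{j+1}$ such points, so the series converges because $q\theta<\varepsilon$.

Suppose that $\omega$ and $\omega'$ have exactly their first $j$ letters in common. Then one of these gaps lies between $t(\omega)$ and $t(\omega')$. If $\ell$ supports $\Phi$ at $t(\omega)$, the term belonging to this gap gives, by (15),

$$\Phi(t(\omega'))-\ell(t(\omega'))\ge C_1\theta^j/(2q).$$

On the other hand $|G\lambda_\omega-G\lambda_{\omega'}|\le C\theta^j$ by Lemma 6. Thus (A.3) holds for large $C_1$. We then add dense corners to $\Phi$.

It remains to extend $\tau$ and $U_k$ to $\mathbb R^d$. For each cube $Q$ of level $j\ge1$, in any of the $n-1$ copies, choose a smooth function $\zeta_Q$ equal to 1 on $Q$. We take it supported in the concentric cube of side $3b^{-j}/2$, with $|\partial^\kappa\zeta_Q|\le Cb^{j|\kappa|}$. For a fixed level these supports are disjoint. Let $v=v(Q)$ be the word of $Q$, let $v^-$ be this word without its last letter, and let $t_v$ be the left end point of $J_v$. Take $\zeta_0\in C_c^\infty$ equal to 1 on $K$. For $x\in K$, telescoping and Lemma 6 give

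$$\tau(x)=\sum_{j\ge1}\sum_Q(t_v-t_{v^-})\zeta_Q(x),$$

$$U_k(x)=\zeta_0(x)\,u_\emptyset(x-2ke_1)+\sum_{j\ge1}\sum_Q(u_v-u_{v^-})(x-2ke_1)\,\zeta_Q(x),$$

where the inner sums run over the cubes of level $j$.

Let $\psi_j$ be the $j$-th term of either series. Since $\theta<\varepsilon$, we have $|\partial^\kappa\psi_j|\le C\varepsilon^jb^{j|\kappa|}$ for $|\kappa|\le2$. The support of $\psi_j$ has measure at most $C(N/b)^{dj}$. By interpolation,

$$\|\psi_j\|_{C^\gamma}\le C(\varepsilon b^\gamma)^j,\qquad\|\psi_j\|_{H^r}^2\le C(\varepsilon^2b^{2r-d}N^d)^j.$$

The series therefore define extensions of $\tau$ and $U_k$ in $C^\gamma(\mathbb R^d)$, which belong to $H^r$ under the last assumption of the lemma. In particular (A.2) holds. Both $C^\gamma$ and $H^r\cap L^\infty$ are algebras, so the same is true of all the $g_k$ in (9).

Let $K'$ be a ball containing $K$. By Lemma 6, $G\lambda_\omega$ is the sum of $u_\emptyset$ and a series whose $j$-th term has $C^\gamma$ norm at most $C(\theta b^\gamma)^j$. Hence the potentials $G\lambda_t^k$ are bounded in $C^\gamma(K')$, and Lemma 5 completes the proof.

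THEOREM 4. *Let $\alpha\le3$ and $n\ge2$. In each of the following cases there are a closed ball $K$ and data $f,g$ on it with the stated properties.*

(a) *If $0<\gamma\le1$, $\gamma<\alpha$ and $0<\beta<\min\{1,(\alpha-\gamma)/(2\gamma)\}$, then $f,g\in C^\gamma(K)$ and $\Sigma$ has Hausdorff dimension at least $n-1+\beta$.*

(b) *If $0<\gamma<\alpha/3$, then $f,g\in C^\gamma(K)$ and $\Sigma$ has positive Lebesgue measure.*

(c) *If $0<r<\alpha/2$, then $f$ is continuous, the $g_k$ are restrictions of continuous functions in $H^r$, and $\Sigma$ has positive Lebesgue measure.*

PROOF. The set (10) is a diffeomorphic image of $O\times(T\cap J)$. Its dimension is therefore at least $n-1+\log q/\log(1/\varepsilon)$, and it has positive measure if $\varepsilon=1/q$. We only have to choose the parameters in Lemma 7.

We treat (a) and (b) together, putting $\beta=1$ in (b). In both cases $\beta\gamma<1$ and $2\beta+1<\alpha/\gamma$. Choose $\gamma'>\gamma$ for which these inequalities still hold. Let $q$ be large and put $\varepsilon=q^{-1/\beta}$, so that $\varepsilon\le1/q$. Let $b$ be the least multiple of $2q$ which is not less than $\varepsilon^{-1/\gamma'}$, and put $N=b/2$. Since $\beta\gamma'<1$, we have $b\le2\varepsilon^{-1/\gamma'}$. Hence

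$$\varepsilon b^\gamma\le2\varepsilon^{1-\gamma/\gamma'},\qquad\frac{q\theta}{\varepsilon}=\frac{2^dq^2}{\varepsilon b^{\alpha}}\le2^d\varepsilon^{\alpha/\gamma'-2\beta-1}.$$

Both quantities are less than 1 for large $q$, and $\log q/\log(1/\varepsilon)=\beta$. This proves (a) and (b).

For (c), take $q=2$ and $\varepsilon=1/2$. Let $b$ be large and let $N$ be the least even integer with $N^d>8b^{d-\alpha}$. Then $b\ge2N$ and $q\theta<\varepsilon$, so that (12) holds. Moreover $b^{2r-d}N^d\le C_2b^{2r-\alpha}$ with $C_2$ depending only on $d$, and this is less than 1 for large $b$. Lemma 7 now applies with any $\gamma$ so small that $b^\gamma<2$.

Theorems 1 and 4 give assertion (i) of §1, Theorems 2 and 4 give (ii), and Theorem 3 gives (iii).
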